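# Learning Contracting Nonlinear Observers: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manchester proposed designing nonlinear state estimators by optimizing, on simulated data, over a convex set of contracting observers. The mean-square error is non-convex on such a set, and we determine how well it can be minimized. We construct convex sets of globally Lipschitz, full-order observers indexed by a constant $\gamma$. For discrete-time Euclidean contractions with factor $\rho$, this constant is $1/(1-\rho^2)$. On any compact convex subset, under a moment bound, $K$ simulations and convex projections yield an observer whose expected excess error over the optimal nonlinear filter is at most $\gamma$ times that of the best member, plus $O(K^{-1/2})$. Achieving a smaller ratio is NP-hard, even for linear plants. For continuous-time and trapezoidal sampled-data observers with Euclidean contraction rate $\lambda$ and Lipschitz constant $L$, the sharp ratio is $L^2/\lambda^2$. In discrete time, $\gamma$ remains optimal when an arbitrary estimator may be returned. This holds unconditionally for black-box methods with subexponentially many queries, and for all polynomial-time methods if error-free public-key encryption exists. If the convex constraint is replaced by stability alone, such black-box methods achieve no finite ratio.

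## I. Introduction

The mean-square optimal estimate of the state of a nonlinear system can rarely be generated by a finite-dimensional recursion [2]. A nonlinear observer is cheap to run and can be made globally stable, for example by contraction analysis [3]. Its design, however, usually says little about how much accuracy has been given up.

Manchester [1] suggested a way to obtain both stability and accuracy. One constructs a convex set of contracting observers for the nominal plant, simulates the noisy plant, and selects a member of the set with small mean-square error. Because this error is non-convex in the parameters, [1] minimizes a Lagrangian upper bound taken from [4]. This leaves open whether that procedure, or any tractable one, finds an observer comparable to the best in the set.

Later work has enlarged the available sets of observers [5], [6], and has given local optimality, representation and generalization results for learned observers [7]–[9]. These results do not address global solution of the training problem. Global guarantees for learning dynamical systems typically assume that the data come from a member of the model class [10], [11], and removing this assumption is listed as an open direction in [12]. For nonlinear filtering the assumption almost always fails, since the optimal filter belongs to no finite-dimensional class.

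Two lines of work allow for misspecification. Spectral filtering competes with linear observers [13]. The inference machines of Sun et al. [14] are nonlinear filters trained on their own trajectories, and are the closest precedent for our method. Their bounds compare the learned filter with the best one-step regression from the learner's own states. They do not compare it with the best recursive filter in the class.

In this paper we make the latter comparison. Let $J_{\rm ex}(\theta)$ be the mean-square error of observer $\theta$ minus that of the optimal filter. We give convex sets $\mathcal S_\gamma$ of observers, and a method which, on a compact convex $\Theta\subset\mathcal S_\gamma$ and under a moment bound, achieves
$$
\mathbb E\,J_{\rm ex}(\hat\theta)\le\gamma\inf_{\theta\in\Theta}J_{\rm ex}(\theta)+O(K^{-1/2})
$$
after $K$ simulations. The optimal filter is never computed. In discrete time, $\gamma$ bounds the total energy of the difference between two observer trajectories, relative to its initial value.

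Several ingredients are known. The update is a pseudo-linear regression, classically analysed by positive-real conditions [15], and is related to estimation by monotone variational inequalities [16]. The constant $1/(1-\rho^2)$ appears in the bound of Tsitsiklis and Van Roy for the projected fixed point of a single contraction [17], whose statistical optimality is studied in [18]. Here there is a family of contractions, and the target need not be a fixed point of any of them. Our lower bounds use the connection between two-prover games and non-convex programming [19], and that between encryption and learning [20]. Computational barriers under misspecification were found for autoregressive sequence models in [21].

Our contributions are:

1. The guarantee above, for discrete-time, continuous-time and sampled-data observers.
2. A proof that any smaller ratio is NP-hard, in all three settings.
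3. Matching discrete-time lower bounds for methods that may return any estimator.
4. A black-box lower bound showing that stability without the convex constraint permits no finite ratio.

We also show that the relaxation in [1] misses the Kalman filter in the large-data limit, whereas the present method attains its performance.

## II. Preliminaries

### A. Notation

We treat discrete-time (DT), continuous-time (CT) and sampled-data (SD) observers. Errors are measured over $t=1,\dots,T$ in the DT and SD cases, and over $[0,T]$ in the CT case. For signals, $\langle\alpha,\beta\rangle$ is the time average of $\alpha_t'\beta_t$ over this horizon, and $\|\alpha\|^2=\langle\alpha,\alpha\rangle$. For vectors, $|x|$ is the Euclidean norm and $|x|_P^2=x'Px$. For matrices, $\|\cdot\|$ is the spectral norm and inequalities are in the semidefinite sense.

### B. Observer Design

The plant is
$$
\sigma x_t=a(x_t,u_t,w_t),\qquad y_t=g(x_t,u_t,w_t),
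$$
where $x_t\in\mathbb R^n$ and $\sigma$ is the forward shift or $d/dt$. The available data are $v_t=(u_t,y_t)$. The joint law of $(x_0,u,w)$ is arbitrary, except that it can be sampled and does not depend on the observer.

Following [1], the observer state $z_t\in\mathbb R^n$ is the estimate itself, and the dynamics are implicit:
$$
\begin{aligned}
\text{DT:}\quad& e(z_{t+1})=f(z_t,v_t),\\
\text{CT:}\quad& \tfrac{d}{dt}e(z_t)=f(z_t,v_t),\\
\text{SD:}\quad& e(z_{t+1})-e(z_t)=\tfrac h2\big(f(z_{t+1},v_{t+1})+f(z_t,v_t)\big).
\end{aligned}\tag{1}
$$
In the SD case, $t$ counts samples taken at interval $h$. The functions $e=e_\theta$ and $f=f_\theta$ are affine in $\theta\in\mathbb R^q$, continuous, and locally Lipschitz in $z$. The initial estimate $z_0$ is fixed, and $z^\theta$ denotes the resulting solution.

An observer is *correct* if it reproduces every noise-free trajectory when correctly initialized. In DT this is the condition
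$$
e(a(x,u,0))=f(x,u,g(x,u,0))\quad\text{for all }x,u,
$$
and the CT condition is analogous [1]. For an SD observer we impose the CT condition. These constraints are linear in $(e,f)$, so they may be included in any of the convex sets below. All observers in our lower bounds satisfy them.

### C. Estimation Error

We assume that $x_t$ and $f_\theta(0,v_t)$ have bounded second moments for $0\le t\le T$. Call a random signal *causal* if it is square-integrable and its value at time $t$ is determined by the data up to time $t$ (strictly before $t$ in DT). The optimal filter $m$ is the conditional mean of $x$ given these data. Thus
$$
\mathbb E\langle x-m,\alpha\rangle=0\quad\text{for every causal }\alpha.\tag{2}
$$
Put $J(\theta)=\mathbb E\|z^\theta-x\|^2$ and $J_{\rm opt}=\mathbb E\|m-x\|^2$. By (2), the *excess error* is
$$
J_{\rm ex}(\theta):=J(\theta)-J_{\rm opt}=\mathbb E\|z^\theta-m\|^2 .
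$$
An approximation ratio for $J_{\rm ex}$ implies the same ratio for $J$. A fixed data set, as in [1], is covered by taking its empirical distribution.

## III. Convex Sets of Nonlinear Observers

### A. A Convex Constraint

Fix $\gamma>1$. In DT put $\tilde f=f$. In the CT and SD cases, fix also $k>0$ and put $\tilde f=e+f/k$. Let $E$ and $F$ be the Jacobians of $e$ and $\tilde f$ with respect to $z$.

We define $\mathcal S_\gamma$ as the set of $\theta$ for which some constant $P=P'$ satisfies
$$
\begin{bmatrix}(\gamma-1)I-P&E-\gamma I&0\\ E'-\gamma I&\gamma I&F'\\ 0&F&P\end{bmatrix}\ge0\tag{3}
$$
for every $v$ and almost every $z$. The matrix is affine in $(\theta,P)$, so $\mathcal S_\gamma$ is convex. Its principal blocks give $0\le P\le(\gamma-1)I$, $\|E-\gamma I\|\le\gamma$ and $\|F\|\le\gamma$. In particular, $e$ and $f$ are globally Lipschitz in $z$.

Take two points $z,\bar z$. Write $\Delta=z-\bar z$, and let $\Delta e$ and $\Delta\tilde f$ be the corresponding increments at a common $v$. Evaluate the quadratic form (3) at $(\alpha,\Delta,-\beta)$ and integrate along the segment from $\bar z$ to $z$. This gives, for all $\alpha,\beta\in\mathbb R^n$,
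$$
2\alpha'\Delta e-2\beta'\Delta\tilde f\ \ge\ |\alpha|^2-\gamma|\alpha-\Delta|^2+|\alpha|_P^2-|\beta|_P^2.\tag{4}
$$
For non-smooth functions one first mollifies in $z$, which preserves (3), and then passes to the limit.

### B. Contraction and Equation Errors

Let $G$ be the following scalar operator, with zero initial conditions:

- in DT, the unit delay;
- in CT, the filter $k/(s+k)$;
- in the SD case, the trapezoidal discretization of that filter.

Each is stable with $H_\infty$ norm one, so $G$ and its adjoint $G^*$ have norm at most one on the finite horizon.

**Lemma 1.** *Let $\theta\in\mathcal S_\gamma$. For any square-integrable signals $z,\bar z,\alpha$, with $\Delta=z-\bar z$,*
$$
2\langle\alpha,\Delta e-G\Delta\tilde f\rangle\ \ge\ \|\alpha\|^2-\gamma\|\alpha-\Delta\|^2.\tag{5}
$$

*Proof.* Average (4) over time with $\beta=G^*\alpha$. Since $G$ is scalar, it commutes with $P^{1/2}$, and so $\|P^{1/2}\beta\|\le\|P^{1/2}\alpha\|$. ∎

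**Theorem 1.** *For $\theta\in\mathcal S_\gamma$, the observer (1) is well-posed, and the difference $\Delta$ of two solutions with the same data is square-integrable (square-summable) over infinite time. In the SD case this holds for every $h>0$. In DT,*
$$
\sum_{t\ge0}|\Delta_t|^2\le\gamma|\Delta_0|^2.\tag{6}
$$

*Proof.* Taking $\alpha=\Delta$ and $\beta=0$ in (4) gives $2\Delta'\Delta e\ge|\Delta|^2$. In the CT and SD cases, taking $\alpha=\beta=\Delta$ gives $\Delta'\Delta f\le0$. Hence $e$, and in the SD case $e-\frac h2f$, are continuous and strongly monotone. They are therefore bijections with Lipschitz inverses, which proves well-posedness.

For two solutions, (1) gives $\Delta e-G\Delta\tilde f=\iota$, where $\iota$ is an exponentially decaying transient due to the initial conditions. Lemma 1 with $\alpha=\Delta$ gives $\|\Delta\|\le2\|\iota\|$ on every horizon, which proves the second claim.

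In DT, sum (4) over $t=0,\dots,T$ with $\beta_t=\alpha_{t+1}$ and $\alpha_0=\alpha_{T+1}=0$. The left side vanishes because $\Delta e_{t+1}=\Delta f_t$, and the terms in $P$ telescope. Choosing $\alpha_t=\frac{\gamma}{\gamma-1}\Delta_t$ for $1\le t\le T$ leaves
$$
0\ge-\gamma|\Delta_0|^2+\frac{\gamma}{\gamma-1}\sum_{t=1}^T|\Delta_t|^2,
$$
which gives (6). ∎

Now let $z$ be any signal starting at $z_0$, absolutely continuous in the CT case. Write $e_t=e_\theta(z_t)$ and $f_t=f_\theta(z_t,v_t)$. We define its *equation error* $r=r_\theta(z)$ by
$$
\begin{aligned}
\text{DT:}\quad& r_t=e_t-f_{t-1},\\
\text{CT:}\quad& \dot r_t+kr_t=\dot e_t-f_t,\\
\text{SD:}\quad& r_t-r_{t-1}+\tfrac{kh}2(r_t+r_{t-1})=e_t-e_{t-1}-\tfrac h2(f_t+f_{t-1}),
\end{aligned}
$$
with $r_0=0$. It is affine in $\theta$, it satisfies $r_\theta(z^\theta)=0$, and it is causal when $z$ is causal and $\theta\in\mathcal S_\gamma$. For two signals starting at $z_0$,
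$$
r_\theta(z)-r_\theta(\bar z)=\Delta e-G\Delta\tilde f.\tag{7}
$$
In DT this is immediate. In CT it is the identity
$$
\frac{s\Delta e-\Delta f}{s+k}=\Delta e-\frac{k}{s+k}\Big(\Delta e+\frac{\Delta f}{k}\Big),
$$
and the SD case is the same identity under the bilinear substitution for $s$.

### C. Flexibility of the Observer Sets

Consider an explicit observer $\sigma z=\phi(z,v)$ with Jacobian $\Phi$ in $z$. In the following statement, the indicated pair $(e,f)$ is assumed to be available in the chosen parameterization.

**Theorem 2.**

1. *A DT observer with $\Phi'M\Phi+I\le M\le\gamma I$ for a constant $M>0$ belongs to $\mathcal S_\gamma$, with $e=Mz$ and $f=M\phi$.*
2. *A DT observer with $\|\Phi\|\le\rho$, where $0<\rho<1$, belongs to $\mathcal S_\gamma$ for $\gamma=1/(1-\rho^2)$, with $e=\gamma z$ and $f=\gamma\phi$.*
3. *A CT observer with $\Phi+\Phi'\le-2\lambda I$ and $\|\Phi\|\le L$, where $0<\lambda<L$, belongs to $\mathcal S_\gamma$ for $\gamma=L^2/\lambda^2$ and $k=L^2/\lambda$, with $e=\gamma z$ and $f=\gamma\phi$. So does its SD version, for every $h$.*
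4. *Suppose a DT observer satisfies the constraint $E+E'-P-F'P^{-1}F\ge H$ of [1], with constant $P,H>0$, and $E$ is bounded. Then after rescaling $(e,f)$ it belongs to $\mathcal S_\gamma$ for some $\gamma$.*

*Proof.* 1) Put $c=1-1/\gamma$, $P=cM$ and $W=\gamma I-M\ge0$. Then $F'P^{-1}F\le(M-I)/c$. The Schur complement of $P$ in (3) is therefore at least
$$
\begin{bmatrix}cW&-W\\-W&W/c\end{bmatrix}\ge0 .
$$

2) Apply part 1 with $M=\gamma I$.

3) We have $\|I+\Phi/k\|^2\le1-2\lambda/k+L^2/k^2=1-\lambda^2/L^2$. Apply part 2 to $z+\phi/k$.

4) Scale $(e,f,P)$ so that $H\ge2I$. The Schur complement of $P$ in (3), evaluated at $(\Delta+b,\Delta)$, is then at least
$$
|\Delta|^2+2b'(E-P-I)\Delta+(\gamma-1)|b|^2-|b|_P^2 .
$$
This is non-negative once $\gamma\ge1+\|P\|+\sup\|E-P-I\|^2$. ∎

Thus $\mathcal S_\gamma$ allows a joint search over the observer and its metric, including the state-dependent metrics $E'P^{-1}E$ of [1].

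## IV. Learning from Data

Let $\Theta\subset\mathcal S_\gamma$ be non-empty, compact and convex, with diameter at most $D$. Given a realization $(x,v)$ and a parameter $\theta$, run the observer to obtain $z^\theta$. With this trajectory held fixed, $\langle z^\theta-x,r_\vartheta(z^\theta)\rangle$ is an affine function of $\vartheta$ that vanishes at $\vartheta=\theta$. We denote its gradient by $d(\theta)$:
$$
\langle z^\theta-x,\ r_\vartheta(z^\theta)\rangle=d(\theta)'(\vartheta-\theta).\tag{8}
$$
For example, in part 2 of Theorem 2 with $\phi=\sum_j\theta_j\phi_j$,
$$
d_j(\theta)=\frac\gamma T\sum_{t=1}^T(x_t-z_t^\theta)'\phi_j(z^\theta_{t-1},v_{t-1}).
$$
No derivative is propagated through the dynamics. The next result says that, on average, $d(\theta)$ points towards every observer that is better than $\theta$ by more than a factor $\gamma$.

**Theorem 3.** *For all $\theta,\theta^\star\in\mathcal S_\gamma$,*
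$$
J_{\rm ex}(\theta)-\gamma J_{\rm ex}(\theta^\star)\le2\,\mathbb E\big[d(\theta)'(\theta^\star-\theta)\big].\tag{9}
$$

*Proof.* Apply (5) and (7) to the observer $\theta^\star$, with
$$
z=z^\theta,\qquad \bar z=z^{\theta^\star},\qquad \alpha=z^\theta-m.
$$
Then $r_{\theta^\star}(\bar z)=0$ and $\alpha-\Delta=z^{\theta^\star}-m$, so
$$
\|z^\theta-m\|^2-\gamma\|z^{\theta^\star}-m\|^2\le2\langle z^\theta-m,\ r_{\theta^\star}(z^\theta)\rangle .
$$
Take expectations. The signal $r_{\theta^\star}(z^\theta)$ is causal, so by (2) we may replace $m$ by $x$ on the right. Now use (8). ∎

The replacement of $m$ by $x$ is possible because the equation error is evaluated along the observer's own trajectory. The relaxation in [1] evaluates it along the true state, which is not determined by the data.

Suppose that $\mathbb E|d(\theta)|^2\le B^2$ on $\Theta$. The learning procedure is as follows.

1. Choose any $\theta_1\in\Theta$ and put $\tau=D/(B\sqrt K)$.
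2. For $i=1,\dots,K$, simulate an independent realization, compute $d_i=d(\theta_i)$, and let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+\tau d_i$ onto $\Theta$.
3. Return $\hat\theta$, chosen uniformly from $\theta_1,\dots,\theta_K$.

Every iterate is contracting. It is also correct if correctness is among the constraints defining $\Theta$.

**Theorem 4.** *Let $\Theta\subset\mathcal S_\gamma$ be compact and convex with diameter at most $D$, and let $\mathbb E|d(\theta)|^2\le B^2$ on $\Theta$. Then*
$$
\mathbb E\,J_{\rm ex}(\hat\theta)\le\gamma\inf_{\theta\in\Theta}J_{\rm ex}(\theta)+\frac{2DB}{\sqrt K}.\tag{10}
$$

*Proof.* We use the standard argument for projected updates [22]. For any $\theta^\star\in\Theta$,
$$
|\theta_{i+1}-\theta^\star|^2\le|\theta_i-\theta^\star|^2-2\tau d_i'(\theta^\star-\theta_i)+\tau^2|d_i|^2 .
$$
Summing and taking expectations gives
$$
2\sum_{i=1}^K\mathbb E\,d_i'(\theta^\star-\theta_i)\le\frac{D^2}\tau+\tau KB^2=2DB\sqrt K .
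$$
The $i$th realization is independent of $\theta_i$. Apply (9) conditionally on $\theta_i$, and divide by $K$. ∎

**Remark 1.** The procedure takes polynomial time when $D$ and $B$ are polynomially bounded and simulation and projection take polynomial time.

The constant $B$ need not grow with $T$. Comparing $z^\theta$ with the constant signal $z_0$ in (5), with $\alpha=\Delta$, gives $\|z^\theta-z_0\|\le2\|r_\theta(z_0)\|$. Suppose the basis functions are $O(1+|z|+|v|^j)$, and $|x_t|$ and $|v_t|^j$ have uniformly bounded fourth moments. Cauchy–Schwarz in (8) then bounds $B$ uniformly in $T\ge1$.

## V. Limits of Learning from Data

We now show that the ratio in (10) is optimal. The constructions in Theorems 5 and 6 satisfy the polynomial-time conditions of Remark 1.

### A. Optimizing over the Set

We use the hardness of *label cover* [23], [24]. An instance is a bipartite graph with $N$ edges and, for each edge $(i,j)$, a map $\pi_{ij}:\Sigma\to\Sigma$. A labelling $l$ of the vertices satisfies that edge if $\pi_{ij}(l_i)=l_j$. For each $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases:

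- some labelling satisfies all edges;
- every labelling satisfies at most $\delta N$ edges.

**Theorem 5.** *Fix $\varepsilon>0$. Fix also the DT class in part 2 of Theorem 2, or the CT or SD class in part 3, with rational constants and the corresponding $\gamma$. There is a horizon $T$ for which it is NP-hard to distinguish*
$$
\min_\Theta J\le\frac1\gamma+\varepsilon\qquad\text{from}\qquad\min_\Theta J\ge1-\varepsilon .
$$
*This holds for linear plants with a constant Gaussian disturbance and $J_{\rm opt}=0$, where $\Theta$ is a product of simplices parameterizing correct linear observers in the class.*

*Proof.* By decreasing $\rho$ or $L$ slightly, we may assume that $\mu=\sqrt{\gamma-1}$ is rational.

*Encoding the instance.* Let $\theta$ assign a probability distribution $\theta_i$ on $\Sigma$ to each vertex $i$. Define a vector $b$ indexed by edge–label pairs, and a matrix $A$ with one row per edge, by
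$$
b_{(ij,l)}=N^{-1/2}\theta_j(l),\qquad A_{ij,(ij,l)}=\theta_i\big(\pi_{ij}^{-1}(l)\big),
$$
with all other entries of $A$ zero. Both are linear in $\theta$, and $|b|\le1$. The rows of $A$ are probability vectors with disjoint supports, so $AA'$ is diagonal and $\|A\|\le1$.

Let $c\in\mathbb R^N$ have all entries $N^{-1/2}$. Then $c'Ab$ is the expected fraction of edges satisfied when labels are drawn independently from $\theta$. Put
$$
S=\begin{bmatrix}0&-A'\\A&0\end{bmatrix},\qquad \hat b=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat c=\begin{bmatrix}0\\c\end{bmatrix}.
$$

*Plant and observers.* Let $\mathcal Dx$ denote $\gamma(x_{t+1}-x_t)$ in DT and $\dot x/\lambda$ in CT. With a constant standard Gaussian $w$, take
$$
\mathcal Dx=-x+\hat cw,\qquad x_0=\hat cw,\qquad y^a=x-\hat cw,\qquad y^b=w,
$$
$$
\mathcal Dz=-z+\mu S(z-y^a)+\mu\hat b\,y^b,\qquad z_0=0 .
$$
In the SD case we use the trapezoidal version of the CT observer.

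Setting $w=0$ and $z=x$ shows that these observers are correct. The matrix $S$ is skew-symmetric with $\|S\|\le1$. Hence the DT Jacobian $(1-1/\gamma)I+(\mu/\gamma)S$ has squared norm at most $1-1/\gamma$. The CT Jacobian $\lambda(\mu S-I)$ has symmetric part $-\lambda I$ and norm at most $\lambda\sqrt\gamma$. So the observers lie in the required class. Since $x_t=\hat cw$ and $w$ is measured, $J_{\rm opt}=0$.

*Reduction to equilibria.* We have $y^a=0$, so $z_t$ converges to $\bar zw$, where
$$
\bar z=\mu(I-\mu S)^{-1}\hat b,\qquad |\bar z|\le\mu .
$$
The convergence is exponential, uniformly over instances and parameters. In the SD case this holds because the iteration matrix is normal, with eigenvalues $(2+hs)/(2-hs)$ for $s$ in the compact segment $\operatorname{Re}s=-\lambda$, $|\operatorname{Im}s|\le\lambda\mu$. Therefore
$$
\big|\sqrt{J(\theta)}-|\bar z-\hat c|\big|\le C/\sqrt T,
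$$
where $C$ depends only on the class. The two blocks of $\bar z$ are
$$
\bar z^b=\mu^2(I+\mu^2AA')^{-1}Ab,\qquad \bar z^a=\mu(b-A'\bar z^b).
$$

*The gap.* If a labelling satisfies all edges, let $\theta$ be concentrated on it. Then $AA'=I$, $Ab=c$, $A'c=b$ and $|b|=1$. Thus $\bar z=(\mu b,\mu^2c)/\gamma$, and
$$
|\bar z-\hat c|^2=\frac{\mu^2+1}{\gamma^2}=\frac1\gamma .
$$
In the other case, $c'Ab\le\delta$ for every $\theta$. The entries of $c$ and $Ab$ are non-negative and $AA'$ is diagonal, so $c'\bar z^b\le\mu^2\delta$. Hence $|\bar z-\hat c|\ge1-\mu^2\delta$. Choose $\delta$ small and $T$ large. ∎

On these instances $J(\theta)$ can be evaluated to any fixed accuracy in polynomial time. A polynomial-time method with ratio $\gamma'<\gamma$ and sufficiently small additive error would therefore imply P = NP. For a randomized method with a guarantee in expectation, Markov's inequality and repetition would give NP ⊆ BPP. Taking $w=1$ shows that the same hardness holds for a single data set.

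### B. Returning an Arbitrary Estimator

Theorem 5 leaves open whether a method could do better by returning an estimator outside $\Theta$. We consider two models of computation.

- A *black-box* method may draw realizations $(x,v)$ and evaluate $\phi_\theta(z,v)$ at arguments of its choice. Each such operation is a query. Queries may be made both in training and while processing the test data, and computation is unrestricted.
- A *white-box* method is a randomized polynomial-time algorithm that is given programs for the plant and for $\phi_\theta$, together with the test data.

For the second model we assume that *error-free public-key encryption* exists [25]. This is a polynomial-time public-key scheme for encrypting one bit in which decryption always succeeds. No randomized polynomial-time algorithm, given the public key and the encryption of a random bit, guesses that bit with non-negligible advantage.

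Below, expectations include the random choice of instance, and "exponentially many" means $e^{c_0\nu}$ for some constant $c_0>0$.

**Theorem 6.** *Fix $\rho\in(0,1)$ and $\varepsilon>0$, and let $\gamma=1/(1-\rho^2)$. For each of the two statements below, there are a horizon $T$ and random DT instances of dimension polynomial in $\nu$ as follows. The noise is i.i.d., $\Theta$ is a unit ball of correct observers with $\|\Phi\|\le\rho$, $J_{\rm opt}=0$, and $\min_\Theta J\le1+\varepsilon$. Moreover, for large $\nu$:*

1. *every black-box method with expected error below $\gamma-\varepsilon$ makes exponentially many queries;*
2. *if error-free public-key encryption exists, the plant and observers are computable in polynomial time, and every white-box method has expected error at least $\gamma-\varepsilon$.*

*Proof.* Put $\chi(y)=\min\{1,|y_1|,|y_2|,\dots\}$. We extend any function $R$ of sign vectors to real vectors by $R(y)=\chi(y)R(\operatorname{sign}y)$. The extension is continuous and vanishes at zero.

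*Common construction.* In both parts, $w_t$ is a uniform sign vector. It determines a sign vector $y_t$ and a sign $s_t=R(y_t)$, for a function $R$ specified below. Both vanish when $w_t=0$. The plant starts at zero and has a vector state $x^{(0)}$ and scalar states $x^{(1)},\dots,x^{(N)}$:
$$
x^{(0)}_{t+1}=0,\qquad x^{(1)}_{t+1}=s_t,\qquad x^{(i+1)}_{t+1}=\rho x^{(i)}_t .
$$
For a finite non-empty set $\mathcal C$ of unit vectors and $\eta\in(0,1)$, define the 1-Lipschitz function
$$
\psi(\zeta)=\frac1{1+\eta}\max_{c\in\mathcal C}\,\max\{c'\zeta-\eta|\zeta|,\,0\}.
$$
The observers, with $|\theta|\le1$ and $z_0=0$, are
$$
z^{(0)}_{t+1}=\chi(y_t)\theta,\qquad z^{(1)}_{t+1}=\rho\,\psi(z^{(0)}_t)R(y_t),\qquad z^{(i+1)}_{t+1}=\rho z^{(i)}_t .
$$
They are correct and $\rho$-Lipschitz in $z$. The past outputs determine the state, so $J_{\rm opt}=0$.

Let $V=\sum_{i=0}^{N-1}\rho^{2i}=\gamma(1-\rho^{2N})$ and $\kappa=(1-\eta)/(1+\eta)$. Take $\theta=\rho c$ with $c\in\mathcal C$. Then $z^{(i)}_t=\rho^2\kappa\,x^{(i)}_t$ for $i\ge1$ and $t>N$, while the squared error at earlier times is at most $1+\gamma$. Thus
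$$
J(\rho c)\le\rho^2+(1-\rho^2\kappa)^2\gamma+(1+\gamma)N/T .
$$
The first two terms tend to $\rho^2+(1-\rho^2)=1$ as $\eta\to0$.

Now consider an arbitrary method. For $t\ge N$ and $i\ge1$ we have $x_t^{(i)}=\rho^{i-1}s_{t-i}$. Clipping cannot increase the error, so we may write the estimate of this entry as $\rho^{i-1}\hat s$ with $|\hat s|\le1$. Its mean-square error is at least $\rho^{2i-2}(1-2\,\mathbb E[\hat s\,s_{t-i}])$.

We show below that these correlations tend to zero as $\nu\to\infty$. The expected error is then at least $V(1-N/T)-o(1)$. Choosing $\eta$ small, then $N$ large, and then $T$ large proves the theorem.

*Part 1.* Let $y_t=w_t\in\{\pm1\}^\nu$, and let $R$ be a uniformly random sign-valued function. Let $\mathcal C=\{c\}$, with $c$ independent and uniform on $\{\pm\nu^{-1/2}\}^\nu$.

Compare a method making at most $Q$ queries with an ideal run in which evaluations are answered with $\psi$ replaced by zero. In the ideal run the queries are independent of $c$. By Hoeffding's inequality, the two runs differ with probability at most $Qe^{-\eta^2\nu/2}$.

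In the ideal run, a test sign $R(y_t)$ is independent of the estimate unless $y_t$ occurs in a training realization. That event has probability at most $QT2^{-\nu}$. Each correlation is therefore at most
$$
2Qe^{-\eta^2\nu/2}+QT2^{-\nu},
$$
which tends to zero for $Q\le e^{c_0\nu}$ with $c_0$ small.

*Part 2.* Generate a key pair with security parameter $\nu$. Let $s_t$ be the first entry of $w_t$, and let $y_t$ be its encryption, using the other entries as random bits. Let $R$ be decryption with the secret key, with a fixed value when decryption fails. We must make $\psi(\zeta)R(y)$ publicly computable without disclosing that key.

Publish a bitwise encryption of the secret key under a second, independent public key. Call a bit string a *witness* if it consists of a plaintext and random bits that produce this published ciphertext. Witnesses can be checked efficiently. Since decryption is error-free, every witness contains the same secret key.

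Let $\ell$ be the witness length, and take a prime $p\ge256\ell/\eta^6$ of polynomial size. Regard a witness as the coefficients of a polynomial of degree less than $\ell$ over $\mathbb F_p$. Associate with it the unit vector in $\mathbb R^{p^2}$ that equals $p^{-1/2}$ on the graph of this polynomial and zero elsewhere. Let $\mathcal C$ consist of these vectors.

Given $\zeta\ne0$, normalize it to unit length and mark the entries exceeding $\eta/(2\sqrt p)$. There are $n_0\le4p/\eta^2$ marked entries. The unmarked entries contribute at most $\eta/2$ to $c'\zeta$. If $c'\zeta>\eta$, Cauchy–Schwarz therefore shows that the graph corresponding to $c$ contains more than
$$
\eta^2p/4\ \ge\ 2\sqrt{\ell n_0}
$$
marked points.

The Guruswami–Sudan algorithm [26] lists, in polynomial time, all polynomials of degree at most $\ell$ passing through more than $\sqrt{\ell n_0}$ of $n_0$ given points of $\mathbb F_p^2$. We can thus find every witness with $c'\zeta>\eta$. If there is none, $\psi(\zeta)R(y)=0$. Otherwise the list determines $\psi(\zeta)$ and supplies the key needed to evaluate $R(y)$.

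The programs use only the two public keys and the published ciphertext. Replace that ciphertext, one bit at a time, by an encryption of zeros. By security under the second key, this changes the success probability of a polynomial-time method negligibly.

After this replacement, a non-negligible correlation $\mathbb E[\hat s\,s_t]$ would contradict security under the first key. An attacker would insert its challenge as $y_t$, simulate the other outputs, and guess $+1$ with probability $(1+\hat s)/2$. ∎

**Remark 2.** It matters that the observer state is the estimate. Take $N=1$, delete $x^{(0)}$ from the plant, and regard $z^{(0)}$ as an auxiliary state that does not enter the error. After enlarging the ball, $\theta=c/(\rho\kappa)$ gives $J=1/T$, while the lower bounds remain $1-o(1)$. With such auxiliary states, neither model permits a finite ratio uniform in $T$, however small $\rho$ is.

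### C. Stability Alone Is Not Sufficient

In view of (6), one might expect (10) to hold for every convex family satisfying that energy bound. It does not.

**Theorem 7.** *For every horizon $T$ there are random DT instances of dimension $O(\nu)$, with i.i.d. noise and a unit ball $\Theta$ of correct full-order observers affine in $\theta$, with the following properties.*

1. *Each observer is 4-Lipschitz in $z$, and for any data its solutions coincide after two steps. In particular, (6) holds with $\gamma=17$.*
2. *We have $\min_\Theta J_{\rm ex}\le2/T$.*
3. *Every causal black-box method with at most $2^{\nu/4}$ queries has expected excess error at least $1-o(1)$ as $\nu\to\infty$.*

*Proof.* Let $N=1296\nu$. Choose $c$, and $R(\omega)$ for each $\omega\in\{\pm1\}^\nu$, independently and uniformly from $\{\pm N^{-1/2}\}^N$. Extend $R$ to real arguments as before.

The noise consists of a uniform sign vector $\omega_t$ and an independent, uniformly chosen coordinate vector $\xi_t\in\mathbb R^N$. The plant is
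$$
x_{t+1}=\big(0,\ N\xi_t\xi_t'R(\omega_t)\big),\qquad y_t=\omega_t .
$$
Thus $m_{t+1}=(0,R(\omega_t))$, and each training sample reveals only one entry of $R(\omega_t)$.

For $z\in\mathbb R^{2N}$, let $(\bar z^a,\bar z^b)$ be its projection onto the ball of radius 3. Put
$$
\Lambda(z)=c'\bar z^a+\max_{\omega\in\{\pm1\}^\nu} R(\omega)'\bar z^b,
$$
and let $\psi(z)$ be $2\Lambda(z)-1$ clipped to $[0,1]$. The observers, with $z_0=0$, are
$$
z_{t+1}=\chi(y_t)\big(\theta-\psi(z_t)c,\ \ \psi(z_t)R(\operatorname{sign}y_t)\big).
$$
They are correct. Since $\Lambda$ is $\sqrt2$-Lipschitz, they are 4-Lipschitz.

We have $|z_{t+1}|\le1+\sqrt2<3$, and all $R(\omega)$ are unit vectors. Hence
$$
\Lambda(z_{t+1})=\chi(y_t)\big(c'\theta-\psi(z_t)+\psi(z_t)\big)=\chi(y_t)\,c'\theta .
$$
So $z_{t+2}$ does not depend on $z_t$, proving part 1. For $\theta=c$ we obtain $z_1=(c,0)$ and $z_t=m_t$ for $t\ge2$, proving part 2.

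For part 3, let $Q\le2^{\nu/4}$ and draw $Q$ training realizations in advance. With probability $1-o(1)$, all $(Q+1)T$ training and test values of $\omega_t$ are distinct. Condition on this event, and consider the ideal run in which evaluations use $\psi=0$.

Given the data seen in that run, $c$ is uniform, and each $R(\omega)$ is uniform apart from at most one revealed entry. A query has $\psi\ne0$ only if one of the $2^\nu+1$ inner products in $\Lambda$ exceeds $1/4$. A revealed entry contributes at most $3/\sqrt N\le1/12$. By Hoeffding's inequality, the remaining entries contribute more than $1/6$ with probability at most $e^{-N/648}=e^{-2\nu}$. The real and ideal runs thus differ with probability at most $Q(2^\nu+1)e^{-2\nu}=o(1)$.

In the ideal run, the test vector $m_t$ has mean zero and is independent of the estimate $\hat x_t$. Projecting $\hat x_t$ onto the unit ball cannot increase its distance from $m_t$. After this projection,
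$$
\mathbb E|\hat x_t-m_t|^2\ge1-2\,\mathbb E\,\hat x_t'm_t=1-o(1).\qquad∎
$$

## VI. Examples and Discussion

Consider first a plant $x_{t+1}=a(x_t,u_t)+w_t$ with noisy measurements of $Cx_t$. Suppose the Jacobian of $a$ lies in the convex hull of $A_1,\dots,A_N$. The observers
$$
e=Ez,\qquad f=Ea(z,u)+Y(y-Cz)
$$
satisfy the correctness equation for all $(E,Y)$. It suffices to impose (3) at $F=EA_i-YC$ for $i=1,\dots,N$. With a norm bound on $Y$, each projection in Section IV is then a semidefinite program whose size does not depend on $T$.

Our second example concerns the Kalman filter benchmark of [1]. Let
$$
x_{t+1}=ax_t+w_t,\qquad y_t=x_t+n_t,
$$
where $0<|a|<1$ and the noises are independent, white and Gaussian with variances $q_w,q_n>0$. The correct linear observers are
$$
Ez_{t+1}=E\big(\varphi z_t+(a-\varphi)y_t\big).
$$
Put $S(\varphi)=q_w+(a-\varphi)^2q_n$. The steady-state error is $S(\varphi)/(1-\varphi^2)$, so the Kalman pole satisfies
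$$
(\log S)'+\frac{2\varphi}{1-\varphi^2}=0.\tag{11}
$$

The Lagrangian bound of [1] is $\epsilon'\mathcal H^{-1}\epsilon$. Here $\epsilon$ is white with variance $E^2S(\varphi)$, and $\mathcal H$ is tridiagonal with eigenvalues $2E-1-2E\varphi\cos\frac{j\pi}{T+1}$. With $s=1/E$, its expected value per sample converges to
$$
\frac{S(\varphi)}{s\sqrt{(2-s)^2-4\varphi^2}}\qquad\text{on }0<s<2-2|\varphi| .
$$
Outside this region the limit is infinite. The function diverges at the boundary, so its minimizers are stationary points.

Stationarity in $s$ gives $(2-s)^2-4\varphi^2=s(2-s)$, or equivalently $1-\varphi^2=s(3-s)/2$. Stationarity in $\varphi$, and condition (11), then read respectively
$$
(\log S)'+\frac{4\varphi}{s(2-s)}=0,\qquad(\log S)'+\frac{4\varphi}{s(3-s)}=0 .
$$
Both can hold only if $\varphi=0$ and $S'(0)=0$, which forces $a=0$. Hence every minimizer of the limiting Lagrangian bound has strictly positive excess error, although the set contains the Kalman filter.

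For comparison, let $x_0-z_0$ be Gaussian with zero mean and the steady-state error variance, independent of the noise. The time-invariant Kalman filter is then optimal on every horizon. If $\Theta\subset\mathcal S_\gamma$ contains it, Theorem 4 gives $\mathbb E\,J_{\rm ex}(\hat\theta)\le2DB/\sqrt K$.

## VII. Conclusions

On the convex sets $\mathcal S_\gamma$, simulation and convex projection reduce the excess error over the optimal filter to within a factor $\gamma$ of the best available, up to an arbitrarily small additive term. In the worst case, any smaller factor is NP-hard. Two features of the formulation in [1] turn out to matter for learnability: the observer state is the estimate, and stability is enforced by a convex certificate. Dropping either can rule out every finite ratio for black-box methods with subexponentially many queries.

The lower bounds are worst-case, and better ratios may be possible for particular families, such as linear plants with white noise. It also remains open whether Theorem 6 has a continuous-time counterpart with constant $L^2/\lambda^2$.
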